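# Optimal normal approximation for anomalous edges in random graphs with any joint degree matrix

Claude

*Autonomous unpublished manuscript*

**Public summary**

- With community labels fixed, the number of anomalous edges in a uniformly random simple graph with a given joint degree matrix is asymptotically normal exactly when its variance diverges.
- The order of the approximation error is determined for all degrees, densities and numbers of communities.
- When this variance diverges, we characterize when shuffling labels within degree classes gives a normal law on almost every graph with the given matrix.

**Abstract:** An edge is anomalous if its endpoints lie in different communities. We study the number of such edges when the vertices carry fixed labels and the graph is uniform among the simple graphs with prescribed degrees and joint degree matrix. For every such matrix and every labeling with variance $\sigma^2>0$, the Kolmogorov distance of the standardized count from the normal law is of exact order $\min(1,1/\sigma)$, with absolute constants. Conditioning on the topology gives the label permutation model of Tian and Feng. Its distance from the normal law, averaged over the graphs with a given joint degree matrix, is $O(\sqrt{d_{\max}}/\sigma)$. When $\sigma\to\infty$, we give a necessary and sufficient condition for its asymptotic normality on almost all of these graphs.

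**Keywords:** community structure; joint degree matrix; Berry–Esseen bound; exchangeability; Poincaré inequality

**2020 Mathematics Subject Classification:** 05C80; 60C05; 60F05

## 1 Introduction

To decide whether a network has unusually few edges between its communities, one needs the distribution of this count under a null model that accounts for degrees and degree correlations. Tian and Feng [1] keep the graph fixed and permute the labels among vertices of equal degree. They prove asymptotic normality for two communities, assuming that one community has bounded degrees, that $d_{\max}^2=o(n)$, and that certain densities converge. Their argument, like that of Ref. [2] for signed networks, uses a conditioning theorem [3] that permits only a bounded number of constraints.

Some assumption is unavoidable on an individual graph, where the limit need not be normal. Sufficient conditions for permutation statistics of this kind appear in Refs. [4, 5], and independent uniform labels are treated in Ref. [6]. This leaves open what happens on a typical network with the observed degrees and degree correlations.

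These features are recorded by the joint degree matrix, which counts the edges between each two degree classes. The uniform graph with a given joint degree matrix is a standard null model [7–10], and the model of Ref. [1] is this model conditioned on the isomorphism class. For simple graphs with only the degrees prescribed, central limit theorems are known under moment conditions on the degrees [11, 12]; see Ref. [13] for the configuration model. We know of no central limit theorem for general joint degree matrices.

We prove three results. The labels are fixed but arbitrary, and $\sigma^2>0$ is the variance of the number of anomalous edges in the uniform model.

1. For every joint degree matrix, the error of the normal approximation is of exact order $\min(1,1/\sigma)$ (Theorem 1). Hubs, dense parts and any number of communities are allowed.
2. For the permutation model, the error averaged over all graphs with that matrix is $O(\sqrt{d_{\max}}/\sigma)$ (Theorem 2). At the scale $\sigma^2\asymp n$ of Ref. [1], it vanishes as soon as $d_{\max}=o(n)$.
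3. If $\sigma\to\infty$, the permutation law is asymptotically normal on almost every such graph if and only if no degree class of bounded size has a main effect carrying a positive fraction of the variance (Theorem 3).

The last two results concern almost every graph. They therefore do not contain the theorem of Ref. [1], which holds for each graph satisfying its assumptions.

The proof has two ingredients. First, transposing two vertices of equal degree acts on edge counts exactly as a suitable sum of edge switches does. This gives an exact Stein identity with bounded jumps. Second, we prove a Poincaré inequality with an absolute constant for a switch dynamics in which every vertex pair changes at a bounded rate.

For the second ingredient we follow the reduction to triples of Caputo [14], as used for binary matrices by Fu, Qin and Wang [15]. Polynomial mixing for simple graphs with given degrees is proved in Ref. [16], and a sharp Poincaré inequality for sparse regular bipartite graphs in Ref. [17]. We claim no novelty for the reduction. To obtain the right scale, we strictly improve the three-row inequality of Ref. [15] for equal degrees and treat its one exceptional case separately. The Stein bound is due to Shao and Zhang [18, 19], and the use of two independent permutations goes back to Hoeffding [20].

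Section 2 defines the models, and Section 3 proves the Poincaré inequality. The limit theorems are in Section 4, followed by a discussion in Section 5.

## 2 The number of anomalous edges

Throughout, $C$ and $c$ are positive absolute constants, $I(\cdot)$ is an indicator, and $\Phi$ is the standard normal distribution function.

Take a simple graph on $[n]$. Isolated vertices play no role and are discarded. Let $V_d$ be the set of vertices of degree $d$, let $n_d=|V_d|$, and let $J_{dd'}$ count the edges between $V_d$ and $V_{d'}$. Write $\Omega$ for the set of simple graphs on $[n]$ with the same classes $V_d$ and the same matrix $J$. Let $G$ be uniform on $\Omega$, and put $\langle f,g\rangle=\mathbb E f(G)g(G)$.

A *linear statistic* is a function
$$W(G)=\sum_{ij\in E(G)}w_{ij}$$
with fixed symmetric weights. We assume $|w_{ij}|\le1$ and $\sigma^2=\operatorname{Var}W>0$, and write $\mu=\mathbb EW$. For community labels $x_1,\dots,x_n$ in any set, the weights $w_{ij}=I(x_i\ne x_j)$ give the number $U$ of anomalous edges.

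The group $\mathfrak S$ of permutations preserving every $V_d$ acts on $\Omega$. For a uniform $\pi\in\mathfrak S$, define
$$F_G(z)=\mathbb P_\pi\big(W(\pi G)\le\mu+\sigma z\big),\qquad F(z)=\mathbb P(W\le\mu+\sigma z)=\mathbb EF_G(z).$$
For $W=U$, the function $F_G$ describes the model of Ref. [1] on the topology $G$.

For $i\in V_d$ and $j\in V_{d'}$, decompose
$$w_{ij}=\bar w_{dd'}+u_{i,d'}+u_{j,d}+\tilde w_{ij}.$$
Here $\bar w_{dd'}$ is the mean weight of the block of pairs between $V_d$ and $V_{d'}$, and
$$u_{i,d'}=\frac1{n_{d'}}\sum_{j\in V_{d'}}(w_{ij}-\bar w_{dd'})\quad(d'\ne d),\qquad u_{i,d}=\frac1{n_d-2}\sum_{j\in V_d\setminus\{i\}}(w_{ij}-\bar w_{dd}).$$
We set $u_{i,d}=0$ if $n_d\le2$. All terms are bounded by $C$. Moreover, $\sum_{i\in V_d}u_{i,d'}=0$, and $\tilde w$ has zero row and column sums in each block. Thus
$$W=\sum_{d\le d'}J_{dd'}\bar w_{dd'}+\sum_dW_d+\sum_{d\le d'}W_{dd'}.\tag{1}$$
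The *interaction* $W_{dd'}$ has weights $\tilde w$ on one block. The *main effect* of $V_d$ is
$$W_d=\sum_{i\in V_d}\sum_{d'}u_{i,d'}\,|N(i)\cap V_{d'}|,$$
where $N(i)$ is the neighborhood of $i$.

Call $p=\{i,j\}$, $i<j$, *admissible* if it lies in some $V_d$, and then put $n_p=n_d$. Sums over $p$ or $q$ always run over admissible pairs. Note that
$$\sum_{p\ni i}\frac1{n_p}\le1.\tag{2}$$
Let $N_{ij}=N(i)\setminus(N(j)\cup\{j\})$. The sets $N_{ij}$ and $N_{ji}$ have a common size $s_p=s_{ij}$, and we call their elements the *slots* of $p$.

For $k\in N_{ij}$ and $l\in N_{ji}$, the *switch* $Q=(p,k,l)$ replaces the edges $ik,jl$ by $jk,il$. It preserves $\Omega$ and $s_p$, and $(p,l,k)$ reverses it. Let $\mathcal Q_p$ be the set of these $s_p^2$ switches, and let $\nabla_Qf$ be the resulting change in $f$. Terms with $s_p=0$ are read as zero.

Finally, let $\tau_p$ transpose $i$ and $j$, and set
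$$\delta_pf(G)=f(\tau_pG)-f(G),\qquad \Lambda=-\sum_p\frac{\delta_p}{n_p}.$$

**Lemma 1.** The constant term in (1) is $\mu$, and $\mathbb E_\pi W(\pi G)=\mu$ for every $G$. There is a linear statistic $Y$ with weights bounded by $C$ such that
$$\Lambda Y=W-\mu,\qquad \langle W,\Lambda W\rangle+\langle Y,\Lambda Y\rangle\le3\sigma^2.\tag{3}$$
Every linear statistic $f$ satisfies
$$\Lambda f=-\sum_p\frac1{n_ps_p}\sum_{Q\in\mathcal Q_p}\nabla_Qf.\tag{4}$$

**Proof.** By the zero-sum properties, each $W_d$ and $W_{dd'}$ averages to zero over $\mathfrak S$. The same properties show that they are eigenfunctions of $\Lambda$. The eigenvalue is $1$ for $W_d$, is $2$ for $W_{dd'}$ with $d\ne d'$, and is $2(n_d-1)/n_d$ for $W_{dd}$. For example, the last value follows from
$$\sum_{k\in V_d\setminus\{i,j\}}(2\tilde w_{ij}-\tilde w_{kj}-\tilde w_{ik})=2(n_d-1)\tilde w_{ij}.$$
Let $Y$ be the sum of the nonzero terms $W_d,W_{dd'}$, each divided by its eigenvalue. These eigenvalues lie in $[1,2]$ and $\Lambda$ is self-adjoint, so (3) holds.

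For (4), note that $\tau_p$ moves every slot to the other vertex of $p$, while each slot is moved by exactly $s_p$ switches in $\mathcal Q_p$. Hence $\sum_{Q\in\mathcal Q_p}\nabla_Qf=s_p\delta_pf$. ∎

## 3 A variance inequality

For $S\subset[n]$, an *$S$-fiber* is a class of graphs in $\Omega$ that induce the same graph outside $S$. On a $p$-fiber the slots are fixed, and the graphs correspond to the $\binom{2s_p}{s_p}$ ways of giving half of them to $i$. Let $P_p$ be averaging over $p$-fibers, and put
$$h_p=1-P_p,\qquad H=\sum_ph_p.$$
Switches connect $\Omega$ [9, Theorem 8], so the kernel of $H$ consists of the constants.

A fiber with $s_p=2$ contains six graphs. Forgetting which half goes to $i$ leaves one of three *splittings* of the four slots. Let $\mathcal S$ be the two-dimensional space of mean-zero functions of the splitting. If $\alpha,\beta,\gamma$ are the three splittings, let $\Psi_\alpha$ be the orthogonal projection onto the span of $I(\beta)-I(\gamma)$. The sum of the three projections is $3/2$ times the projection onto $\mathcal S$, so
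$$\Psi_\alpha+\Psi_\beta+\Psi_\gamma\le\tfrac32h_p.\tag{5}$$

Now let $T$ be a triple in one degree class, and call its vertices sites $1,2,3$. We encode a $T$-fiber by labeled tokens.

- An outside vertex with one neighbor in $T$ is a positive token placed at that neighbor.
- An outside vertex with two neighbors in $T$ is a negative token placed at its non-neighbor.
- The number of edges inside $T$ is fixed on the fiber. If it is two, put a positive token at the center of the path. If it is one, put a negative token at the remaining vertex.

The fiber is then the set of all placements for which each site has the same charge $\delta$, the number of positive tokens minus the number of negative ones. If $R_r$ is the set of tokens at site $r$, then $P_{\{1,2\}}=\mathbb E(\cdot\mid R_3)$ and $|R_1|+|R_2|=2s_{12}$.

Call the fiber *exceptional* if it has exactly two tokens of each sign. Then $\delta=0$. Define $\psi=0$ when all four tokens share a site. Otherwise they form two neutral pairs, and we let $\psi=\pm1$ according to which of the two pairings occurs.

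**Lemma 2.** Let $H_T=\sum_{p\subset T}h_p$. On a nonexceptional $T$-fiber, $H_T\ge7/6$ on mean-zero functions. On an exceptional fiber, $H_T\psi=\psi$, and $H_T\ge7/6$ on mean-zero functions orthogonal to $\psi$.

**Proof.** In the exceptional case, $\psi$ has mean zero on each $p$-fiber with $s_p=2$ and is constant on the other $p$-fibers. Where $\psi\ne0$, exactly one pair has $s_p=2$. Thus $H_T\psi=\psi$.

As in Ref. [21], consider the self-adjoint operator $Kf(R_1)=\mathbb E(f(R_2)\mid R_1)$ on mean-zero functions. We have $K\ge-1/2$, because $\sum_rf(R_r)$ has nonnegative variance.

Suppose that $g\neq0$ has mean zero and $H_Tg=\lambda g$ with $\lambda<7/6$. Put $f_r(R_r)=\mathbb E(g\mid R_r)$. Then
$$(3-\lambda)g=\sum_rf_r(R_r),\qquad (2-\lambda)f_r=K\sum_{r'\ne r}f_{r'}.$$
Subtraction gives $K(f_r-f_{r'})=-(2-\lambda)(f_r-f_{r'})$. Hence the $f_r$ equal a common $f$, and $Kf=\kappa f$ with $\kappa>5/12$. We consider three types of such eigenfunctions.

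*Case 1: $f$ depends only on the numbers of tokens.* Reversing signs if necessary, assume $\delta\ge0$. Write $f=\varphi(t)$, where $t$ counts the negative tokens. If sites 2 and 3 hold $N$ negative tokens, the number at site 2 has probabilities proportional to
$$\frac1{t!\,(t+\delta)!\,(N-t)!\,(N-t+\delta)!}.$$
Its generating function is $g_N(z)=(\frac{1-z}2)^Np_N(\frac{1+z}{1-z})$, where $p_N$ is the monic Jacobi polynomial with parameters $(\delta,\delta)$. The three-term recurrence [22, Chapter IV] gives
$$g_{N+1}=\frac{1+z}2g_N-\beta_N(1-z)^2g_{N-1},\qquad \beta_N=\frac{N(N+2\delta)}{4(4(N+\delta)^2-1)}\in\Big[0,\frac1{12}\Big].$$
Since $\beta_0=0$, for $N\ge1$ we obtain
$$g_{N+1}-2g_N+g_{N-1}=(z-1)^2\Big[\Big(\frac14-\beta_N\Big)g_{N-1}+\beta_{N-1}\frac{3-z}2g_{N-2}\Big].$$
The absolute values of the coefficients in the bracket sum to at most $1/4+2/12=5/12$. So $K$ multiplies the largest absolute second difference of $\varphi$ by at most $5/12$. It follows that $\varphi$ is affine. But then $\kappa=-1/2$, a contradiction.

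*Case 2: $f(R)=\varphi(a)\,(I(k\in R)-I(l\in R))$, where $k,l$ have the same sign and $a$ counts the tokens of that sign in $R$.* Assume that they are positive, allowing either sign of $\delta$. Suppose $k\in R_1$ and $l\notin R_1$. Let sites 2 and 3 hold $A\ge1$ positive and $B=A-2\delta$ negative tokens.

The number $a_2$ of positive tokens at site 2 is hypergeometric, with mean $A/2$ and variance $AB/(4(A+B-1))$. Given $a_2$, the token $l$ is at site 2 with probability $a_2/A$. Therefore
$$\kappa\varphi(a)=-\tfrac12\,\widetilde{\mathbb E}_A\varphi(a_2),$$
where $\widetilde{\mathbb E}_A$ refers to the size-biased law.

The probabilities of $a_2$ are proportional to $b(a_2)b(A-a_2)$, where $b(t)=1/(t!(t-\delta)!)$ is log-concave. Hence the size-biased laws increase with $A$ in likelihood ratio order, and thus stochastically. Their means are $A/2+B/(2(A+B-1))$. When $A$ and $B$ both increase by one, the mean increases by
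$$\frac12+\frac{A-B-1}{2((A+B)^2-1)}\le\frac12+\frac1{2(A+B+1)}\le\frac23.$$
A monotone coupling now bounds the Lipschitz constant of $\kappa\varphi$ by one third of that of $\varphi$. So $\varphi$ is constant and $\kappa=-1/2$, again a contradiction.

*Case 3: $f$ is odd under two disjoint transpositions, each exchanging tokens of the same sign.* The product $f(R_1)f(R_2)$ vanishes outside the event $\mathcal E$ that $R_1$ and $R_2$ each contain one token of each transposed pair. Put $\theta_r=\mathbb P(\mathcal E\mid R_r)$.

Given $R_1$, this event prescribes two coordinates of a uniform balanced assignment of $2s$ slots, where $s=s_{23}$. So $\theta_1\le s/(2(2s-1))$, which is at most $1/2$, and at most $1/3$ if $s\ge2$. The same holds for $\theta_2$ with $s=s_{13}$.

If $s_{23}=s_{13}=1$ on $\mathcal E$, there are only four tokens and site 3 is empty, so the fiber is exceptional. On any other fiber, $\theta_1\theta_2\le1/6$ on $\mathcal E$. By the Cauchy–Schwarz inequality,
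$$\kappa\|f\|^2\le\frac1{\sqrt6}\,\mathbb E\Big[\frac{|f(R_1)|}{\sqrt{\theta_1}}\frac{|f(R_2)|}{\sqrt{\theta_2}}I(\mathcal E)\Big]\le\frac{\|f\|^2}{\sqrt6}.$$
This is impossible, since $1/\sqrt6<5/12$.

These cases suffice, because $K$ commutes with transpositions of tokens of the same sign. If $f$ is invariant under all of them, Case 1 applies. Otherwise, antisymmetrize under one that changes $f$. If the result is invariant under all such transpositions disjoint from the first, Case 2 applies. If not, a second antisymmetrization gives Case 3.

On an exceptional fiber there are just two such transpositions, and Cases 1 and 2 exclude three of the four parity types. The functions odd under both form a one-dimensional space, for which $g$ is a multiple of $\psi$. ∎

Let $T=p\cup\{y\}$ with $p=\{i,j\}$. Consider a $p$-fiber with $s_p=2$ inside an exceptional $T$-fiber. One splitting, say $\alpha(y)$, puts all tokens on one site. On the other two, $s_{iy}=s_{jy}=1$ and $\psi$ takes opposite values. Put $\Psi_{p,y}=\Psi_{\alpha(y)}$ on such fibers and $\Psi_{p,y}=0$ on all others. Then $h_p-\Psi_{p,y}$ is a projection below $h_p$ that annihilates $\psi$. Applying Lemma 2 after removing the constant and $\psi$ components gives
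$$\|H_Tg\|^2-\langle g,H_Tg\rangle\ge\frac16\sum_{y\in T}\big\|(h_{T\setminus y}-\Psi_{T\setminus y,\,y})g\big\|^2.\tag{6}$$

Projections of disjoint pairs need not commute, since the edges between the pairs belong to both. The next lemma bounds the resulting loss.

**Lemma 3.** With the sum on the left over ordered pairs $(p,q)$,
$$\sum_{p\cap q=\emptyset}\langle h_pg,h_qg\rangle\ge-\frac23\sum_p\|h_pg\|^2.$$

**Proof.** *Step 1.* Fix disjoint $p,q$. Let $M$ be the event that the edges between $p$ and $q$ form a perfect matching. Consider the involution that exchanges the two matchings on $M$ and is the identity elsewhere. Let $S_{pq}$ project onto the functions that are odd under it, and put
$$e_{pq}=\big\|I(M)\,\mathbb E\big(h_pg\mid p\text{-fiber},\,I(M)\big)\big\|^2.$$
We claim that
$$\langle h_pg,h_qg\rangle\ge\|S_{pq}g\|^2-\tfrac12(e_{pq}+e_{qp}).\tag{7}$$

Condition on the graph outside $p\cup q$, on whether $p$ and $q$ are edges, and on the numbers of neighbors that each outside vertex has in $p$ and in $q$. These data are constant on $p$-fibers and on $q$-fibers.

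There remain the $2\times2$ adjacency matrix $B$ between $p$ and $q$, the edges $\xi$ from $p$ to the outside, and the edges $\eta$ from $q$ to the outside. The number of ones in $B$ is fixed. The only other constraints are that $\xi$ determines the row sums $\mathbf r$ of $B$, and $\eta$ its column sums $\mathbf c$. Here $P_p=\mathbb E(\cdot\mid\eta)$ and $P_q=\mathbb E(\cdot\mid\xi)$.

If the number of ones is not two, each choice of $(\mathbf r,\mathbf c)$ gives exactly one $B$. Then $\xi$ and $\eta$ are independent, $h_p$ and $h_q$ commute, and the contribution to the left side of (7) is nonnegative. The event $M$ does not occur in this case.

Suppose that there are two ones, and let $P_0=\mathbb E(\cdot\mid\mathbf r,\mathbf c)$. Given $\mathbf c$, the variable $\eta$ is independent of $(B,\xi)$, and symmetrically for $\mathbf r$. Hence $P_0$ commutes with $P_p$ and $P_q$, and $P_qP_p=P_0P_qP_pP_0$.

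On the kernel of $P_0$, therefore, $h_ph_q=1-P_p-P_q$ is an orthogonal projection. Its range contains that of $S_{pq}$, so this part contributes at least $\|S_{pq}g\|^2$.

Next, $P_0h_pg$ vanishes unless $\mathbf c=(1,1)$, because any other $\mathbf c$ determines $B$. Similarly, $P_0h_qg$ vanishes unless $\mathbf r=(1,1)$. The remaining contribution is thus $\mathbb E[I(M)(P_0h_pg)(P_0h_qg)]$. Now $ab\ge-(a^2+b^2)/2$ and Jensen's inequality give (7).

*Step 2.* It remains to show that, on each $p$-fiber,
$$\sum_q\big(e_{pq}-\|S_{pq}g\|^2\big)\le\tfrac23\|h_pg\|^2.$$
Only pairs $q=\{k,l\}$ of slots contribute. Write $s=s_p$ and $D=2s$. The event $M=M_{kl}$ says that $k$ and $l$ go to different vertices, and has probability $\rho=s/(2s-1)$. With $v_{kl}=I(M_{kl})-\rho$, we have $e_{pq}=\langle h_pg,v_{kl}\rangle^2/\rho$. This is zero if $s=1$, so assume $s\ge2$.

Since $\sum_{l\ne k}v_{kl}=0$, symmetry determines the Gram matrix of the $v_{kl}$. After division by $\rho(1-\rho)$, its entries for equal, overlapping and disjoint pairs are
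$$1,\qquad-\frac1{D-2},\qquad\frac2{(D-2)(D-3)}.$$
This matrix annihilates the vectors $(y_k+y_l)$ and equals $(D-1)/(D-3)$ on their orthogonal complement. Hence
$$\sum_qe_{pq}\le\frac{s-1}{2s-3}\|h_pg\|^2,\tag{8}$$
which suffices for $s\ge3$.

For $s=2$, each $e_{pq}$ is at most $\|h_pg\|^2/3$. This suffices if at most two pairs of slots are admissible. Otherwise three slots have the same degree. Their three operators $S_{pq}$ preserve $\mathcal S$ and sum to $3/2$ on it. Let $g'$ be the projection of $g$ onto $\mathcal S$. Then $\sum_q\|S_{pq}g\|^2\ge\frac32\|g'\|^2$. All $v_{kl}$ lie in $\mathcal S$, so (8) gives $\sum_qe_{pq}\le\|g'\|^2$. ∎

We now assign rates to the switches. For $Q\in\mathcal Q_p$ with $p=\{i,j\}\subset V_d$, let $n_Q=n_d$ if $s_p\ne2$. If $s_p=2$, let
$$n_Q=n_d-\#\{y\in V_d\setminus p:\ s_{iy}=s_{jy}=1\text{ both before and after }Q\}.$$
Put $r_Q=1/(s_pn_Q)$. A switch and its reverse have the same rate.

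**Proposition 1.** In every graph of $\Omega$, the switches that change a given vertex pair have total rate at most $4$. For every $f:\Omega\to\mathbb R$,
$$\operatorname{Var}f\le C\,\mathbb E\sum_Qr_Q(\nabla_Qf)^2.\tag{9}$$

**Proof.** A switch changing $\{i,k\}$ has one of these vertices in $p$ and the other as a slot. For each $p\ni i$, at most $s_p$ switches move the slot $k$. By (2), the pairs $p\ni i$ with $s_p\ne2$ contribute a total rate of at most $1$. The pairs with $s_p=2$ also contribute at most $1$, because for them $n_Q\ge\#\{j':s_{ij'}=2\}$. Exchanging $i$ and $k$ gives the bound $4$.

Two distinct admissible pairs that meet lie in one degree class. Consequently,
$$\|Hg\|^2=\sum_p\|h_pg\|^2+\sum_T\big(\|H_Tg\|^2-\langle g,H_Tg\rangle\big)+\sum_{p\cap q=\emptyset}\langle h_pg,h_qg\rangle.$$
By (6) and Lemma 3,
$$\|Hg\|^2\ge\frac16\sum_p\langle g,B_pg\rangle,\qquad B_p:=n_ph_p-\sum_y\Psi_{p,y}\ \ge\ 2h_p.$$
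Choose $g$ with $Hg=f-\mathbb Ef$. Then $\operatorname{Var}f=\sum_p\langle h_pf,h_pg\rangle$, and the Cauchy–Schwarz inequality yields
$$\operatorname{Var}f\le6\sum_p\langle h_pf,B_p^{-1}h_pf\rangle,\tag{10}$$
where the inverse is taken on the range of $h_p$.

The Laplacian of the exchange graph on the $s$-subsets of a $2s$-set has spectral gap $2s$ [23]. So on every $p$-fiber,
$$\|h_pf\|^2\le\frac1{4s_p}\mathbb E\sum_{Q\in\mathcal Q_p}(\nabla_Qf)^2.\tag{11}$$
This handles the fibers with $s_p\ne2$, on which $B_p=n_ph_p$.

On a fiber with $s_p=2$, let $N_\alpha$ count the vertices $y$ with $\Psi_{p,y}=\Psi_\alpha$, and choose $\alpha$ to maximize it. If $N_\alpha\le n_p/2$, then (5) gives $B_p\ge n_ph_p/4$. Otherwise $N_\alpha\ge N_\beta+N_\gamma$, and we write
$$B_p=(n_p-N_\alpha-N_\beta-N_\gamma)h_p+\sum_{\omega\in\{\alpha,\beta,\gamma\}}N_\omega(h_p-\Psi_\omega).$$
By (5), $(h_p-\Psi_\alpha)+(h_p-\Psi_\omega)\ge h_p/2$ for $\omega\ne\alpha$. Use half of the $\alpha$ term in this inequality and keep the other half. In both cases we get
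$$B_p\ge\frac{n_p}4(h_p-\Psi_\alpha)+\frac{n_p-N_\alpha}4\Psi_\alpha,
\qquad\text{so}\qquad
B_p^{-1}\le\frac4{n_p}h_p+\frac4{n_p-N_\alpha}\Psi_\alpha.$$
The first term is covered by (11), since $n_Q\le n_p$.

Each graph with splitting $\beta$ is joined by a switch to each graph with splitting $\gamma$. Hence $\|\Psi_\alpha f\|^2\le C\,\mathbb E\sum(\nabla_Qf)^2$, where the sum is over these switches. They satisfy $n_Q\le n_p-N_\alpha$, which covers the second term. Substitution in (10) proves (9). ∎

## 4 Asymptotic normality

We use the following form of the bounds in Refs. [18, 19], and include its short proof.

**Lemma 4.** Let $r$ be symmetric jump rates on a finite set with the uniform measure. Write $\sum r\,\nabla f$ for $\sum_{x'}r(x,x')(f(x')-f(x))$. Suppose that $-\sum r\,\nabla Y=W-\mu$, and put
$$\Gamma=\frac12\sum r\,\nabla Y\,\nabla W,\qquad\Gamma^*=\frac12\sum r\,|\nabla Y|\,\nabla W.$$
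Then, for any number $\sigma>0$,
$$\sup_z|\mathbb P(W\le\mu+\sigma z)-\Phi(z)|\le\frac{\mathbb E|\Gamma-\sigma^2|+4\,\mathbb E|\Gamma^*|}{\sigma^2}.$$

**Proof.** Let $f$ be the bounded solution of $f'(x)-xf(x)=I(x\le z)-\Phi(z)$. By Ref. [24, Lemma 2.3], $|f'|\le1$, and $xf(x)$ is nondecreasing and bounded by $1$ in absolute value. Thus $f'=g_1-g_2$ with $g_1,g_2$ nondecreasing and $|g_1|,|g_2|\le1$. With $g=g_1+g_2$,
$$|f(x')-f(x)-(x'-x)f'(x)|\le(x'-x)(g(x')-g(x)).$$
Put $X=(W-\mu)/\sigma$. Symmetry of the rates gives $\mathbb EXf(X)=\frac1{2\sigma}\mathbb E\sum r\,\nabla Y\,\nabla f(X)$. This differs from $\sigma^{-2}\mathbb E[\Gamma f'(X)]$ by at most
$$\frac1{2\sigma^2}\mathbb E\sum r\,|\nabla Y|\,\nabla W\,\nabla g(X)=-\frac2{\sigma^2}\mathbb E[g(X)\Gamma^*]\le\frac4{\sigma^2}\mathbb E|\Gamma^*|.$$
Taking expectations in the equation for $f$ finishes the proof. ∎

The next estimate bounds a variance by a mean. This is why no lower bound on $\sigma$ in terms of $n$ will be needed.

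**Lemma 5.** Let $\varphi(p,k,l)$ be fixed numbers of absolute value at most $1$. Put $\gamma_p=s_p^{-1}\sum_{Q\in\mathcal Q_p}\varphi(Q)$, and define $\bar\gamma_p$ in the same way from $|\varphi|$. Then
$$\operatorname{Var}\sum_p\frac{\gamma_p}{n_p}\le C\,\mathbb E\sum_p\frac{\bar\gamma_p}{n_p}.$$

**Proof.** Consider a switch $G\to G'$, and use primes for quantities in $G'$. For $p=\{i,j\}$, let $\ell\le4$ count the vertices that leave $N_{ij}$ or leave $N_{ji}$. Define
$$\theta_p(G,G')=\frac1{s_p}\sum_{Q\in\mathcal Q_p\setminus\mathcal Q_p'}|\varphi(Q)|+\frac{5\ell}{s_p}\bar\gamma_p.$$
If $s_p>s_p'\ge1$, then $s_p-s'_p\le\ell$, and so $1/s_p'-1/s_p\le5\ell/s_p^2$. Separating the lost, new and common terms of $\gamma_p$ therefore gives
$$|\gamma_p'-\gamma_p|\le\theta_p(G,G')+\theta_p(G',G).$$

At most $\ell s_p$ terms are lost and $\bar\gamma_p\le s_p$, so $\theta_p\le24$. Also, $\gamma_p$ changes only if $p$ meets the four vertices of the switch. By (2), every switch changes $Z=\sum_p\gamma_p/n_p$ by at most $C$.

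By Proposition 1, each of the $2s_p$ slots leaves its set at rate at most $8$. Hence $\sum_Qr_Q\,\theta_p(G,G')\le96\bar\gamma_p$, where $G'$ is the result of $Q$. Using (9) and the symmetry of the rates,
$$\operatorname{Var}Z\le C\,\mathbb E\sum_Qr_Q|\nabla_QZ|\le C\sum_p\frac1{n_p}\mathbb E\sum_Qr_Q\,\theta_p(G,G')\le C\,\mathbb E\sum_p\frac{\bar\gamma_p}{n_p}.\qquad∎$$

With $Y$ from Lemma 1, define
$$\hat\sigma^2(G)=\frac12\sum_p\frac1{n_ps_p}\sum_{Q\in\mathcal Q_p}\nabla_QY\,\nabla_QW.$$

**Theorem 1.** For every realizable joint degree matrix and all weights with $|w_{ij}|\le1$ and $\sigma>0$,
$$\sup_z|F(z)-\Phi(z)|\le\frac C\sigma,\qquad \mathbb E\hat\sigma^2=\sigma^2,\qquad\operatorname{Var}\hat\sigma^2\le C\sigma^2.$$
For the number of anomalous edges,
$$c\min(1,1/\sigma)\le\sup_z|F(z)-\Phi(z)|\le C\min(1,1/\sigma).$$
In particular, along any sequence of matrices and labelings, $(U-\mu)/\sigma$ converges in law to $N(0,1)$ if and only if $\sigma\to\infty$.

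**Proof.** Give each switch in $\mathcal Q_p$ the symmetric rate $1/(n_ps_p)$. By (3) and (4), Lemma 4 applies with $\Gamma=\hat\sigma^2$. We have $\mathbb E\Gamma=\langle W,\Lambda Y\rangle=\sigma^2$. Also $\mathbb E\Gamma^*=0$, since reversing a switch changes the sign of $|\nabla_QY|\nabla_QW$.

The numbers $\nabla_QY\nabla_QW$ and $|\nabla_QY|\nabla_QW$ depend only on $(p,k,l)$ and are bounded by $C$. By (3) and (4),
$$\mathbb E\sum_p\frac1{n_ps_p}\sum_{Q\in\mathcal Q_p}|\nabla_QY\,\nabla_QW|\le\langle Y,\Lambda Y\rangle+\langle W,\Lambda W\rangle\le3\sigma^2.$$
Lemma 5 now gives $\operatorname{Var}\Gamma+\operatorname{Var}\Gamma^*\le C\sigma^2$, and Lemma 4 gives the upper bound.

Since $U$ is an integer, $F$ is constant on an interval of length $1/\sigma$ containing $0$. On that interval $\Phi$ increases by at least $c\min(1,1/\sigma)$. This gives the lower bound. ∎

We turn to fixed topologies. Let $\sigma_G^2=\operatorname{Var}_\pi W(\pi G)$ be the permutation variance.

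**Theorem 2.** Under the assumptions of Theorem 1,
$$\mathbb E\sup_z|F_G(z)-\Phi(z)|+\mathbb E\Big|\frac{\sigma_G^2}{\sigma^2}-1\Big|\le\frac{C\sqrt{d_{\max}}}\sigma.$$

**Proof.** Fix $G$. Apply Lemma 4 on $\mathfrak S$ to $W(\pi G)$ and $Y(\pi G)$, with rate $1/n_p$ for $\pi\to\tau_p\pi$. The two functions in that lemma are the values at $\pi G$ of
$$\Gamma=\frac12\sum_p\frac{\delta_pY\,\delta_pW}{n_p},\qquad\Gamma^*=\frac12\sum_p\frac{|\delta_pY|\,\delta_pW}{n_p}.$$
Moreover, $\mathbb E_\pi\Gamma(\pi G)=\sigma_G^2$, $\mathbb E\Gamma=\sigma^2$ and $\mathbb E\Gamma^*=0$. When $G$ is uniform, so is $\pi G$. It therefore suffices to bound the variances of $\Gamma$ and $\Gamma^*$ on $\Omega$ by $Cd_{\max}\sigma^2$.

Put $b_p=(\delta_pY)^2+(\delta_pW)^2$. A switch $G\to G'$ changes $\delta_pY$ and $\delta_pW$ by at most $C$, and only if one of its vertices lies in $p$. By (2) and the Cauchy–Schwarz inequality,
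$$(\nabla_Q\Gamma)^2+(\nabla_Q\Gamma^*)^2\le C\sum_{p\text{ meeting }Q}\frac{b_p(G)+b_p(G')}{n_p}.$$
A switch involving a vertex deletes one of its edges. So the switches meeting $p$ have total rate $\sum r_Q\le8d_{\max}$. By (9), symmetry of the rates and (3),
$$\operatorname{Var}\Gamma+\operatorname{Var}\Gamma^*\le Cd_{\max}\sum_p\frac{\mathbb Eb_p}{n_p}\le Cd_{\max}\sigma^2.\qquad∎$$

To identify the exact obstruction to normality, put $\sigma_d^2=\operatorname{Var}W_d$ and $X=(W-\mu)/\sigma$. Define
$$\phi_G(t)=\mathbb E_\pi e^{\mathrm itX(\pi G)},\qquad\phi_{G,d}(t)=\mathbb E_\pi e^{\mathrm itW_d(\pi G)/\sigma}.$$

**Theorem 3.** Consider a sequence of joint degree matrices and weights $|w_{ij}|\le1$ with $\sigma\to\infty$.

(i) Let $\mathcal B$ be a set of degrees, possibly varying along the sequence, such that $\max_{d\notin\mathcal B}\sigma_d^2/(n_d\sigma^2)\to0$. Put $b=1-\sum_{d\in\mathcal B}\sigma_d^2/\sigma^2$. Then, for every $t$,
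$$\phi_G(t)-e^{-bt^2/2}\prod_{d\in\mathcal B}\phi_{G,d}(t)\longrightarrow0\quad\text{in probability}.$$

(ii) The following are equivalent.

(a) $\max_d\sigma_d^2/(n_d\sigma^2)\to0$.

(b) $\sup_z|F_G(z)-\Phi(z)|\to0$ in probability.

(c) The Kolmogorov distance from $F_G$ to the family of all normal laws tends to zero in probability.

**Proof.** *Step 1.* Write $X=X_1+X_2$, where $X_1=\sum_{d\in\mathcal B}W_d/\sigma$. Put $X_r^\pi(G)=X_r(\pi G)$ and $\varrho(\pi)=\langle X_2,X_2^\pi\rangle$.

The nonzero terms $W_\lambda$ among the $W_d$ and $W_{dd'}$ lie in distinct isotypic components of the action of $\mathfrak S$ on $L^2(\Omega)$. The corresponding irreducible representations are:

- the standard representation for $W_d$, of dimension $D_\lambda=n_d-1$;
- a product of two standard representations for $W_{dd'}$ with $d\ne d'$, of dimension $(n_d-1)(n_{d'}-1)$;
- the representation $(n_d-2,2)$ for $W_{dd}$, of dimension $n_d(n_d-3)/2$.

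Thus $X_1$ and $X_1^\pi$ are orthogonal to $X_2$ and $X_2^\pi$, and $\operatorname{Var}X_2=b$.

Furthermore, $\langle W_\lambda,W_\lambda^\pi\rangle=\operatorname{tr}(M_\lambda\rho_\lambda(\pi))$, where $\rho_\lambda$ is the representation and $M_\lambda$ is positive semidefinite with trace $\operatorname{Var}W_\lambda$. Schur orthogonality gives
$$\mathbb E_\pi\varrho^2=\frac1{\sigma^4}\sum_\lambda\frac{\operatorname{tr}M_\lambda^2}{D_\lambda}\le\max_\lambda\frac{\operatorname{Var}W_\lambda}{D_\lambda\sigma^2},$$
where $\lambda$ runs over the terms of $X_2$. An interaction has bounded weights on at most $4D_\lambda$ pairs, so its variance is at most $CD_\lambda$ by Proposition 1. The main effects outside $\mathcal B$ are covered by the hypothesis. Hence $\mathbb E_\pi\varrho^2\to0$.

*Step 2.* Uniformly over centered linear statistics $Z$ with weights bounded by $C$ and variance at most $C\sigma^2$,
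$$\mathbb Ee^{\mathrm itZ/\sigma}=\exp\big(-t^2\operatorname{Var}Z/(2\sigma^2)\big)+o(1).\tag{12}$$
Indeed, both sides tend to $1$ if $\operatorname{Var}Z\le\sigma$, and Theorem 1 applies otherwise.

For fixed $G$, the value $W_d(\pi G)$ depends only on the restriction of $\pi$ to $V_d$. These restrictions are independent, so the difference in (i) is
$$\Delta_G=\mathbb E_\pi\big[e^{\mathrm itX_1^\pi}(e^{\mathrm itX_2^\pi}-e^{-bt^2/2})\big].$$
Using two independent permutations and the invariance of the law of $G$, we get
$$\mathbb E|\Delta_G|^2=\mathbb E_\pi\mathbb E\big[e^{\mathrm it(X_1-X_1^\pi)}(e^{\mathrm itX_2}-e^{-bt^2/2})(e^{-\mathrm itX_2^\pi}-e^{-bt^2/2})\big].$$
Expand the product and apply (12) to its four terms. By Step 1, the result is
$$\mathbb E_\pi\Big[e^{-t^2\operatorname{Var}(X_1-X_1^\pi)/2}\,e^{-bt^2}\big(e^{t^2\varrho(\pi)}-1\big)\Big]+o(1)=o(1).$$
This proves (i).

*Step 3.* Taking $\mathcal B=\emptyset$ shows that (a) implies (b), and (b) clearly implies (c).

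Suppose that (c) holds and (a) fails. Since $\sigma_d\le\sigma$, along a subsequence there are classes $V_d$ of constant size for which $\sigma_d^2/\sigma^2$ has a positive limit. Apply (i) with $\mathcal B$ equal to the set of all degrees. Let $\nu_G$ be the law with characteristic function $\phi_{G,d}$, and let $\nu_G'$ be the convolution of the remaining factors.

The law $\nu_G$ is the empirical measure of $n_d!$ values that sum to zero. One of them is $W_d(G)/\sigma$. These values and the random laws $F_G,\nu_G,\nu'_G$ are tight, because their expected second moments are at most $1$. Pass to a joint limit in distribution, with limit laws $\lambda,\nu,\nu'$.

By (i), $\lambda=\nu*\nu'$ almost surely. By (c), $\lambda$ is normal or a point mass. By (12), $W_d(G)/\sigma$ has a nondegenerate normal limit. Hence $\nu$ almost surely has finite support and is not a point mass. This contradicts Cramér's theorem that every convolution factor of a normal law is normal or a point mass. ∎

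Two examples show the limits of the results for fixed topologies.

**Example 1.** Let $k\ge2$. Take two adjacent hubs of degree $2k+1$, together with $2k$ vertices of degree 1 and $2k$ vertices of degree 2, each joined to one hub. Join one more vertex to all vertices of degree 2. The first community consists of the first hub and the vertices of degree 1.

Then $U=1+2h$, where the number $h$ of degree-1 neighbors of the second hub is hypergeometric. So $\sigma^2=4k^2/(4k-1)$ and $d_{\max}\le3\sigma^2$. Theorem 1 gives a normal limit, but every $F_G$ has at most two atoms. Thus the sufficient condition $d_{\max}=o(\sigma^2)$ from Theorem 2 cannot be weakened to $d_{\max}=O(\sigma^2)$.

**Example 2.** Consider $(k-1)$-regular graphs on $2k$ vertices with two equal communities. On the union of two cliques, $U=k^2/2-2(h-k/2)^2$ with $h$ hypergeometric. Its variance has order $k^2$ and its limit is not normal. The permutation variance is the same for all these regular graphs, so $\sigma^2\asymp k^2$. Theorem 2 therefore gives normality on almost every one of them, although it fails on this one.

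## 5 Discussion

Theorem 1 gives an asymptotic test that needs no simulation. The mean $\mu$ is explicit, and $\hat\sigma^2$ is computed from the observed graph alone. By Slutsky's theorem, $(U-\mu)/\hat\sigma$ is asymptotically standard normal under the null whenever $\sigma\to\infty$.

The result also applies to any random graph that is uniform given its degrees and joint degree matrix. Examples are the uniform graph with any prescribed degrees, the Erdős–Rényi graph and the $\beta$-model. In these models $\mu$ and $\sigma$ are random, and conditioning bounds the error for $(U-\mu)/\sigma$ by $C\,\mathbb E\min(1,1/\sigma)$.

The labels must be specified without looking at the edges, as happens for observed attributes of the vertices. Our theorems do not calibrate a partition obtained by minimizing $U$ on the same graph. For the minimum of $U$ over partitions with given sizes, Proposition 1 gives a variance of at most $C|E(G)|$. We have not determined its limit law.
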